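# Mixture of Regression Models with Sufficiently Varying Mixing Proportions: Estimation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixtures of $C$ linear regressions on $p$ predictors whose mixing proportions are unknown Lipschitz functions of a scalar covariate. We show that enough variation in the proportions makes the model computationally tractable. The predictors may have any bounded distribution, provided that the conditional density of the covariate is bounded above and below. If the proportion functions satisfy a quantitative linear independence condition, a sequence of ridge regressions estimates the conditional density of the response. The sample size and running time are polynomial in $p$, $C$, the reciprocal of the accuracy, and the bounds in the conditions. No starting values or separation of the components are needed, and the errors may be normal with unequal variances or belong to a nonparametric class. Suppose in addition that the errors are normal, the covariate is not a predictor, and the Fisher information at one covariate value is bounded below. Then we also recover $C$, and estimate the regression parameters at rate $n^{-1/2}$ and the proportions at rate $n^{-1/3}$, with polynomial constants and running time. An example shows that, for statistical query algorithms, the independence condition cannot be dropped. The degrees of our polynomials are large.

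**Keywords:** Characteristic function, Computational complexity, Mixture of regression models, Number of components, Semiparametric model

## 1. INTRODUCTION

A mixture of regressions (Goldfeld and Quandt, 1973) describes a population made of latent classes, each with its own linear model. Young and Hunter (2010) and Huang and Yao (2012) let the class probabilities depend nonparametrically on a covariate $z$:

$$Y|_{X=x,Z=z}\sim\sum_{c=1}^C\pi_c(z)\,N(\mathbf x^T\beta_c,\sigma_c^2),\qquad \mathbf x=(1,x^T)^T,\quad x\in\mathbb R^p. \tag{1.1}$$

This is a semiparametric relative of the mixture of experts of Jordan and Jacobs (1994). For known $C$, Huang and Yao proved that certain maximizers of local and global likelihoods converge at the optimal rates. They also proved ascent properties for their EM algorithms.

These results leave open whether a good estimator can be computed. The likelihoods are not concave, and an ascending algorithm need not reach the maximizer that the theory describes. Even for constant proportions, the EM guarantees of Balakrishnan et al. (2017) and Kwon and Caramanis (2020) start from a neighborhood of the truth.

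Much work has gone into algorithms that need no such start. For constant proportions, the tensor method of Chaganty and Liang (2013) requires linearly independent $\beta_c$, so that $C\le p+1$. That of Sedghi et al. (2016) also requires a known density for $X$. For Gaussian $X$, the dependence on $C$ has been reduced from exponential (Li and Liang, 2018) to subexponential (Chen et al., 2020), quasi-polynomial (Diakonikolas and Kane, 2020), and polynomial (Diakonikolas and Kane, 2025; Cao et al., 2026). The last paper learns the joint density at every noise level, for standard normal $X$, no intercepts and a common normal error. For parametric proportion functions, Makkuva et al. (2019) assume Gaussian $X$, and Candocia et al. (2026) assume that $X$ comes from well separated Gaussian clusters. These assumptions exclude designs with dummy variables and most observational designs.

One might expect the unknown functions $\pi_c(\cdot)$ to make matters worse. We show that their variation can take the place of a distributional assumption on $X$. Varying proportions are a known source of identification (Henry et al., 2014). Samples with different weights (Lee et al., 2013) and other side information (Ray et al., 2018) have also been used in algorithms, under separation or rank conditions on the components. We know of no earlier polynomial-time guarantee for many regressions with an unrestricted design.

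Throughout, predictors and coefficients are bounded, the $\pi_c$ are Lipschitz, and the density of $Z$ given $X$ is bounded above and below. The main assumption is that the $\pi_c$ are linearly independent in the quantitative sense of (2.2). "Polynomial" refers jointly to $p$, $C$, the reciprocal of the accuracy, and all bounds in the conditions. Our results are as follows.

(a) The conditional density of $Y$ can be estimated in polynomial time. The components may overlap arbitrarily, and $Z$ may be one of the predictors. The error laws may be unknown and unequal, subject to a condition on their means and characteristic functions.

(b) Suppose also that the errors are normal, $Z$ is not a predictor, and the information matrix of Huang and Yao is bounded below at one value of $z$. Then $C$ and the component parameters can be recovered in polynomial time.

(c) Under the conditions of (b), seven further rounds of least squares give the rates $n^{-1/2}$ for the parameters and $n^{-1/3}$ for the proportions, with polynomial constants.

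Section 2 gives the procedure and the theorems. Section 3 illustrates the conditions and shows by an example that the variation is essential. Section 4 discusses limitations, and Section 5 contains the regularity conditions and proofs.

## 2. ESTIMATION PROCEDURE AND ITS PROPERTIES

### 2.1 The Model

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,Z)$, where $Z\in[0,1]$. We allow the conditional density

$$f(y|x,z)=\sum_{c=1}^C\pi_c(z)\,f_c(y-\mathbf x^T\beta_c-\gamma_cz), \tag{2.1}$$

where the error density $f_c$ has characteristic function $g_c$. If $Z$ is a predictor, we remove it from $x$ and call its coefficient $\gamma_c$. Otherwise $\gamma_c=0$. Everything in (2.1), including $C$, is unknown, and so is the law of $(X,Z)$.

A single known integer $M$ measures the size of the problem. Conditions (A)–(E) of Section 5 are stated in terms of $M$, and they remain true when $M$ is increased. Condition (A) bounds $p$, $C$, the predictors and the coefficients by $M$. Condition (B) makes the $\pi_c$ $M$-Lipschitz and puts the density of $Z$ given $X$ between $1/M$ and $M$. Condition (C) concerns the errors, and holds for normal errors with $1/M\le\sigma_c\le M$.

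Condition (D) is the variation requirement:

$$\sup_{0\le z\le1}\Big|\sum_{c=1}^Ca_c\,\pi_c(z)e^{\mathrm it\gamma_cz}\Big|\ \ge\ \frac1M\max_c|a_c|\qquad\text{for all }a\in\mathbb C^C,\ t\ge0. \tag{2.2}$$

When the $\gamma_c$ vanish, (2.2) holds for some $M$ exactly when the $\pi_c$ are linearly independent. It does not involve the $\beta_c$ or the law of $X$.

Condition (E) is used only for parameter estimation. It asks for normal errors, $\gamma_c=0$, and Fisher information at least $1/M$ at one value of $z$. The last requirement quantifies Condition (G) of Huang and Yao (2012). Their condition also rules out $Z$ as a predictor, because the intercept and the coefficient of $z$ are confounded given $Z=z$.

### 2.2 Computing Algorithm

Put

$$N=\lfloor n^{1/40}\rfloor,\quad T=M^{10},\quad h=T/N,\quad t_k=kh,\quad m=M^{13},\quad z_l=l/m\quad(1\le l\le m).$$

Let $\Phi_k(x,z)=E(e^{\mathrm it_kY}|X=x,Z=z)$ and $v_k(x)=\{\Phi_k(x,z_l)\}_{l\le m}\in\mathbb C^m$. We estimate $v_1,v_2,\dots$ in turn.

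The idea is as follows. Fix a component and let $a=\exp(\mathrm ih\mathbf x^T\beta_c)$. By (2.2), $g_c(t_j)a^j$ is a linear combination of the entries of $v_j(x)$, with bounded coefficients that do not depend on $x$. Also, $a$ is close to a polynomial of low degree in $x$. Hence $\Phi_k$ is nearly linear in the products of $v_{k-1}(x)$ with a few monomials, and can be estimated by regression without knowing the coefficients.

Used directly, this recursion could multiply the error by a large factor at each of $N$ stages. We therefore use the expression

$$a\sum_{j=0}^{k-1}\alpha_j\alpha_{k-1-j}-\sum_{j=1}^{k-1}\alpha_j\alpha_{k-j},\qquad \alpha_0=1. \tag{2.3}$$

It equals $a^k$ when $\alpha_j=a^j$, and its first derivatives in $\alpha_1,\dots,\alpha_{k-1}$ vanish there. Earlier errors thus enter only through their pairwise products, and this gain outweighs any polynomial loss in the regression.

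Divide half of the sample into $N+1$ equal blocks, and let $\mathbb P_k$ denote the average over block $k$. Divide the other half into seven equal blocks.

**Step 1: the conditional density.** Cut $[0,1]$ into $N^5$ equal bins $J$, and let $K_J(z)=N^5\,1\{z\in J\}$. Start with $\hat v_0=(1,\dots,1)^T$ and $\mathcal X_0=\{x:\|\mathbf x\|\le M\}$.

For $k=1,\dots,N$ and $x\in\mathcal X_{k-1}$, let $F_k(x)$ be the vector obtained by stacking the Kronecker products

$$\mathbf x^{\otimes5}\otimes\hat v_j(x)\otimes\hat v_{k-1-j}(x)\quad(0\le j\le k-1),\qquad \hat v_j(x)\otimes\hat v_{k-j}(x)\quad(1\le j\le k-1).$$

Set $F_k=0$ outside $\mathcal X_{k-1}$. In every bin compute the ridge regression

$$\Omega_{kJ}=\mathbb P_k\{K_J(Z)\bar F_k(X)F_k(X)^T\}+N^{-11}I,\qquad \hat b_{kJ}=\Omega_{kJ}^{-1}\,\mathbb P_k\{K_J(Z)\bar F_k(X)e^{\mathrm it_kY}\}.$$

For $z\in J$, define the fitted value and the leverage by

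$$\hat\Phi_k(x,z)=F_k(x)^T\hat b_{kJ},\qquad \ell_k(x,z)=F_k(x)^T\Omega_{kJ}^{-1}\bar F_k(x).$$

Then put

$$\hat v_k(x)=\{\hat\Phi_k(x,z_l)\}_{l\le m},\qquad \mathcal X_k=\{x\in\mathcal X_{k-1}:\max_l\ell_k(x,z_l)\le N^3\}.$$

With $\hat\Phi_0=1$ and $\hat\Phi_{-k}$ the conjugate of $\hat\Phi_k$, the estimate of $f$ is the real function

$$\hat f(y|x,z)=1\{x\in\mathcal X_N,\ |y|\le M^4\}\,\frac h{2\pi}\sum_{|k|\le N}\hat\Phi_k(x,z)e^{-\mathrm it_ky}. \tag{2.4}$$

**Step 2: the components.** From now on the errors are normal and $\gamma_c=0$. Write

$$\eta_c=(\beta_c^T,\sigma_c^2)^T,\qquad u_c(x,t)=\exp(\mathrm it\mathbf x^T\beta_c-\sigma_c^2t^2/2),\qquad \xi(x,t)=(\mathrm i\mathbf x^T,-t)^T.$$

The equation $\partial_tu_c=(\xi^T\eta_c)u_c$ is linear in $\eta_c$, which suggests one more regression. Let $V_k=\xi(x,t_k)\otimes\hat v_k(x)$ and $D_k=\{\hat v_{k+1}(x)-\hat v_k(x)\}/h$ on $\mathcal X_N$, and let both be zero elsewhere. Compute

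$$\hat\Sigma=\operatorname{Re}\,\mathbb P_{N+1}\frac1N\sum_{k=0}^{N-1}V_kV_k^*,\qquad \hat\Lambda=\operatorname{Re}\,\mathbb P_{N+1}\frac1N\sum_{k=0}^{N-1}D_kV_k^*,$$

$$[\hat B_1,\dots,\hat B_{p+2}]=\hat\Lambda(\hat\Sigma+N^{-1/2}I)^{-1},$$

where each $\hat B_j$ is $m\times m$.

Draw $\omega$ uniformly from $[-1,1]^{p+2}$. Let $\hat C$ be the number of eigenvalues of $\sum_j\omega_j\hat B_j$ with modulus above $N^{-1/4}$, and let $\hat w_1,\dots,\hat w_{\hat C}$ be corresponding unit eigenvectors. Define $\tilde\eta_c$ by $\tilde\eta_{cj}=\operatorname{Re}(\hat w_c^*\hat B_j\hat w_c)$.

**Step 3: refinement.** Let $\dot u_c=(\mathrm it\mathbf x^T,-t^2/2)^Tu_c$ be the gradient of $u_c$ in $\eta_c$. Take an unused block and cut $[0,1]$ into $L=\lceil n^{1/2}\rceil$ equal intervals. In each interval $J$, let the real coefficients $(\hat a_{cJ},\hat d_{cJ})_c$ minimize

$$\sum_{i:Z_i\in J}\ \sum_{k=0}^{N-1}\Big|e^{\mathrm it_kY_i}-\sum_c(a_cu_c+d_c^T\dot u_c)(X_i,t_k)\Big|^2, \tag{2.5}$$

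with $u_c$ and $\dot u_c$ evaluated at the current estimate. Add $\sum_J\hat d_{cJ}/\sum_J\hat a_{cJ}$ to the current estimate of $\eta_c$.

Do this six times, starting from $\tilde\eta$, and call the result $\hat\eta$. On the seventh block, solve (2.5) at $\hat\eta$ with $L=\lceil n^{1/3}\rceil$, and put $\hat\pi_c(z)=\hat a_{cJ}$ for $z\in J$.

Several ingredients have precedents. Liu and Li (2022) and Diakonikolas and Kane (2025) build low-dimensional feature spaces one degree at a time. Expression (2.3) is the $k$th coefficient in Newton's iteration for the reciprocal of a power series (Kung, 1974). Declining to predict at points of high leverage is used by Strehl and Littman (2007), and Lemma 2 is a misspecification bound of the kind in Lattimore et al. (2020). Step 2 is related to ESPRIT (Roy and Kailath, 1989), and Step 3 to the transform fitting of Quandt and Ramsey (1978). The new step is to use varying proportions to carry out Newton's correction for all components at once, before any component has been identified.

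### 2.3 Finite Sample Properties

There are absolute constants $M_0$, $\kappa_0$ and $\kappa$ such that the following theorems hold whenever

$$M\ge M_0\qquad\text{and}\qquad n\ge M^{\kappa_0}.$$

We count arithmetic operations and evaluations of elementary functions.

**Theorem 1** *Assume model (2.1) and Conditions (A)–(D). Step 1 takes at most $n^2$ operations, and so does an evaluation of $\hat f$. With probability at least $1-1/M$,*

$$E_{X,Z}\int|\hat f(y|X,Z)-f(y|X,Z)|\,dy\le\frac1M .$$

Thus accuracy $\varepsilon$ costs $\max(M,1/\varepsilon)^{O(1)}$ observations and operations. The exponent does not depend on $C$ or $p$. The parameters need not be identifiable, and $\hat f$ need not itself have the form (2.1).

**Theorem 2** *Assume Conditions (A)–(E), so that in particular the errors are normal and $Z$ is not a predictor. Step 2 takes at most $n^2$ operations and one eigendecomposition of order $M^{13}$. With probability at least $1-1/M$, we have $\hat C=C$ and, after relabeling,*

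$$\max_c\|\tilde\eta_c-\eta_c\|\le M^\kappa n^{-1/80}\le1/M .$$

**Theorem 3** *Assume Conditions (A)–(E). Step 3 takes at most $n^2$ operations. With probability at least $1-1/M$, we have $\hat C=C$ and, after relabeling,*

$$\max_c\|\hat\eta_c-\eta_c\|\le M^\kappa n^{-1/2},\qquad \max_c\Big[\int_0^1\{\hat\pi_c(z)-\pi_c(z)\}^2dz\Big]^{1/2}\le M^\kappa n^{-1/3}.$$

These are the usual optimal orders in $n$ for regular parameters and for Lipschitz functions. Fisher information ordinarily describes a likelihood only near the truth. Under the other conditions, a lower bound on it at a single point suffices to find the truth from no starting value, and to find $C$ as well. The predictors may be entirely discrete.

## 3. EXAMPLES

**Example 1. Checking the conditions.** If the $\gamma_c$ vanish, (2.2) holds whenever the matrix $(\int_0^1\pi_c\pi_{c'}\,dz)$ has smallest eigenvalue at least $M^{-2}$. This is because the supremum dominates the $L^2$ norm.

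For arbitrary $\gamma_c$, it suffices that each class has a clear majority somewhere: $\sup_z\pi_c(z)\ge1/2+1/(2M)$. Indeed, if $|a_c|$ is largest, the sum in (2.2) has modulus at least $|a_c|\{2\pi_c(z)-1\}$. The simulation model of Huang and Yao (2012), with $\pi_1(z)=0.1+0.8\sin(\pi z)$, is of this type.

Much weaker variation is also enough. Let $\gamma_c=0$, let $\psi_c$ be the tent function of height $1/C$ on $[(c-1)/C,c/C]$, and put

$$\pi_c(z)=\frac1C\Big\{1-\sum_{c'}\psi_{c'}(z)\Big\}+\psi_c(z). \tag{3.1}$$

No proportion exceeds $2/C$, so for large $C$ the covariate says very little about an individual's class. Let $a_\bullet$ be the average of the $a_c$. The sum in (2.2) equals $a_\bullet$ at $z=0$, and equals $(1-1/C)a_\bullet+a_c/C$ at the peak of $\psi_c$. Hence (2.2) holds for $M\ge2C$.

An error law with finite mean satisfies Condition (C) for large $M$ if $|g_c(t)|$ is within constant factors of $(1+t)^r\exp(-bt^\nu)$ on $t\ge0$, where either $b>0$, $\nu\ge1$, $r\ge0$, or $b=0$, $-2\le r\le-1$. This covers contaminated normal, logistic, Laplace and exponential errors, and Student errors with finite mean. Uniform errors are not covered.

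**Example 2. Constant proportions.** A *statistical query algorithm* (Kearns, 1998) sees the data only through the means of functions with values in $[-1,1]$. It chooses the functions adaptively, and must succeed whenever each mean is reported to within a tolerance $\tau$. The proofs of Theorems 1 and 2 show that Steps 1 and 2 form such an algorithm, with $M^{O(1)}$ queries and $\tau=M^{-O(1)}$.

The following is an application of the standard parity argument (Blum et al., 1994), which Chen and Moitra (2019) used for mixtures of subcubes.

**Proposition 1** *Let $k$ be large, $p=2^k$ and $M=p^3$. There is a family of models (1.1), with $C=p/2$ equal constant proportions, that satisfies Conditions (A), (B), (C) and (E) and has the following property. Suppose that a statistical query algorithm makes $Q$ queries of tolerance $\tau$. Suppose that, for every member, it estimates the density or the parameters with error below $1/4$ with probability at least $1/2$. Then*

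$$Q\tau^{-2}\ge\tfrac12\tbinom pk-1=M^{\Omega(\log M)}.$$

*If the proportions are replaced by (3.1), every member satisfies Conditions (A)–(E).*

So, among statistical query algorithms, the same design and the same components have superpolynomial cost with constant proportions and polynomial cost with (3.1).

## 4. DISCUSSION

The procedure shows what is computable and is not proposed for routine use. Its exponents were chosen to keep the proofs short, and we report no simulations. We do not claim that $\hat\eta$ is semiparametrically efficient. Our bounds depend polynomially on the ratio of signal to noise, a dependence that Cao et al. (2026) avoid in their Gaussian model with constant proportions.

Boundedness of $X$ is a mild restriction in Theorem 1. Discarding observations with $\|\mathbf x\|>M$ leaves the law of $(Y,Z)$ given $X$ unchanged, and adds only the discarded probability to the error. The lower bound on the density of $Z$ given $X$ is more substantial, since it lets us compare different proportions at the same $x$.

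We leave three problems open: parameter recovery when $Z$ is a predictor, proportions that span slightly fewer than $C$ dimensions, and high-dimensional responses with unequal covariance matrices.

## 5. PROOFS

**Regularity Conditions**

A. $p\le M$, $C\le M$, $\|\beta_c\|\le M$ and $|\gamma_c|\le M$. Also $\|(1,X^T)\|\le M$ almost surely.

B. Given $X=x$, the covariate $Z$ has a density on $[0,1]$ with values in $[1/M,M]$. Also $|\pi_c(z)-\pi_c(z')|\le M|z-z'|$.

C. $\int|y|f_c(y)\,dy\le M$, and $|g_c(t)|\le M/t$ for $t>0$. Moreover,
$$|g_c(t)|\le M(1+t)^2|g_c(r)g_c(s)|\qquad\text{whenever } r,s\ge0,\ r+s\le t.$$

D. Inequality (2.2) holds.

E. All $\gamma_c=0$, and $f_c$ is the $N(0,\sigma_c^2)$ density with $1/M\le\sigma_c\le M$. For some $z_0$, the Fisher information given $Z=z_0$ for $(\pi_1(z_0),\dots,\pi_{C-1}(z_0),\eta_1,\dots,\eta_C)$ has smallest eigenvalue at least $1/M$. The point $z_0$ need not be known.

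We write $a\lesssim b$ or $b\gtrsim a$ if $a\le M^{O(1)}b$, with an absolute exponent that does not depend on $n$, $\kappa_0$ or the stage $k$. The constant $\kappa_0$ is chosen last, so $N$ exceeds any such power of $M$ that arises. Norms are Euclidean or operator norms unless marked, and $A^+$ is the Moore–Penrose inverse of $A$.

For $k\le N$, let $W_k$ be the $m\times C$ matrix with entries $\pi_c(z_l)e^{\mathrm it_k\gamma_cz_l}$. Then

$$v_k(x)=W_k\,\{g_c(t_k)e^{\mathrm it_k\mathbf x^T\beta_c}\}_{c\le C}. \tag{5.1}$$

For $t\le T$, the sum in (2.2) is Lipschitz in $z$ with constant $(CM+TM)\|a\|_\infty\le2M^{11}\|a\|_\infty$. Every $z$ is within $M^{-13}$ of some $z_l$, so $\|W_ka\|_\infty\ge\|a\|_\infty/(2M)$. Therefore

$$W_k^+W_k=I,\qquad\|W_k\|\lesssim1,\qquad\|W_k^+\|\lesssim1. \tag{5.2}$$

Likewise $\Phi_k(x,\cdot)$ has Lipschitz constant $\lesssim1$. The dimension of $F_k$ is at most $2N(p+1)^5m^2\lesssim N$.

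Let $H_k$ be the statement

$$\|\hat v_j(x)-v_j(x)\|_\infty\le N^{-3}\qquad\text{for all }x\in\mathcal X_k\text{ and }0\le j\le k.$$

Since $\hat v_0=v_0$, the statement $H_0$ is true.

**Lemma 1.** Assume $H_{k-1}$. For each $z$ there is a vector $b$ with $\|b\|\lesssim N^{1/2}$ such that $|\Phi_k(x,z)-F_k(x)^Tb|\lesssim N^{-5}$ for all $x\in\mathcal X_{k-1}$.

**Proof.** Fix $c$, and write $g=g_c$ and $a=\exp(\mathrm ih\mathbf x^T\beta_c)$. It suffices to approximate $g(t_k)a^k$, since $\Phi_k(\cdot,z)$ is a combination of these $C$ functions with coefficients of modulus at most one.

If $g(t_k)=0$ there is nothing to prove. Otherwise Condition (C) gives $g(t_j)\ne0$ for $j\le k$, and

$$|g(t_k)|\lesssim|g(t_j)g(t_{j'})|\qquad\text{whenever } j+j'\le k. \tag{5.3}$$

For $j<k$, put $\alpha_j=(W_j^+\hat v_j)_c/g(t_j)$ and $e_j=\alpha_j-a^j$. Then $e_0=0$. By (5.1), (5.2) and $H_{k-1}$, on $\mathcal X_{k-1}$,

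$$|g(t_j)e_j|\lesssim N^{-3},\qquad|g(t_j)\alpha_j|\lesssim1. \tag{5.4}$$

Substitute $\alpha_j=a^j+e_j$ in (2.3). The terms without errors sum to $ka^k-(k-1)a^k=a^k$. The linear terms sum to

$$2\sum_{j=0}^{k-1}e_ja^{k-j}-2\sum_{j=1}^{k-1}e_ja^{k-j}=2e_0a^k=0.$$

Hence

$$a\sum_{j=0}^{k-1}\alpha_j\alpha_{k-1-j}-\sum_{j=1}^{k-1}\alpha_j\alpha_{k-j}=a^k+a\sum_{j=0}^{k-1}e_je_{k-1-j}-\sum_{j=1}^{k-1}e_je_{k-j}. \tag{5.5}$$

Multiply (5.5) by $g(t_k)$. By (5.3) and (5.4), the last two sums contribute $\lesssim N\cdot N^{-6}$.

On the left side, replace the leading factor $a$ by $\sum_{r=0}^5(\mathrm ih\mathbf x^T\beta_c)^r/r!$. The two differ by at most $(hM^2)^6\lesssim N^{-6}$. By (5.3) and (5.4) again, the left side changes by $\lesssim N^{-5}$.

The left side is now a linear combination of the entries of $F_k(x)$, because the first coordinate of $\mathbf x$ is one. Its coefficients do not depend on $x$, and each is $\lesssim1$ by (5.2) and (5.3). There are $\lesssim N$ of them. ∎

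**Lemma 2.** Assume $H_{k-1}$. Suppose that every entry of the averages computed at stage $k$ differs by $\lesssim N^{-13}$ from its expectation given the earlier blocks. Then, for $x\in\mathcal X_{k-1}$ and every $z$,

$$|\hat\Phi_k(x,z)-\Phi_k(x,z)|\lesssim N^{-5}\{1+\ell_k(x,z)^{1/2}\},\qquad E_X\,\ell_k(X,z)\lesssim N. \tag{5.6}$$

**Proof.** Fix the bin $J$ containing $z$ and drop subscripts. Let $\lambda=N^{-11}$, $G=E(K\bar FF^T)$ and $r=E(K\bar Fe^{\mathrm it_kY})$, with empirical versions $\hat G$ and $\hat r$. Both $\|\hat G-G\|$ and $\|\hat r-r\|$ are $\lesssim N^{-12}$, and so are at most $\lambda/2$. Thus $\Omega\succeq G+(\lambda/2)I$.

Take $b$ from Lemma 1. Since $J$ has width $N^{-5}$, the residual $\rho(x,z')=\Phi_k(x,z')-F(x)^Tb$ satisfies $|\rho|\lesssim N^{-5}$ on $\mathcal X_{k-1}\times J$. We have

$$\Omega(\hat b-b)=E(K\bar F\rho)+(\hat r-r)+(G-\hat G)b-\lambda b.$$

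For a unit vector $w$, the Cauchy–Schwarz inequality gives

$$|w^*\Omega^{-1/2}E(K\bar F\rho)|\le(w^*\Omega^{-1/2}G\,\Omega^{-1/2}w)^{1/2}\,(EK)^{1/2}\sup_{\mathcal X_{k-1}\times J}|\rho|\lesssim N^{-5}.$$

The other three terms have norm $\lesssim\lambda N^{1/2}$, and $\|\Omega^{-1/2}\|\le(2/\lambda)^{1/2}$. Hence

$$\|\Omega^{1/2}(\hat b-b)\|\lesssim N^{-5}+(\lambda N)^{1/2}=2N^{-5}.$$

The first bound follows from $|F^T(\hat b-b)|\le\ell^{1/2}\|\Omega^{1/2}(\hat b-b)\|$.

For the second, $E\{K(Z)|X\}\ge1/M$ by Condition (B). Therefore

$$E_X\ell(X,z)\le M\,E\{K(Z)\ell(X,z)\}=M\operatorname{tr}(\Omega^{-1}G)\le M\dim F\lesssim N.\qquad∎$$

**Proof of Theorem 1.** Each of the first $N+1$ blocks has at least $N^{38}$ observations. By Hoeffding's inequality, a block average of a real function bounded by $A$ is within $AN^{-18}$ of its mean, except with probability $2e^{-N^2/2}$. This is the only property of the sample used in Steps 1 and 2.

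Under $H_{k-1}$, the functions averaged at stage $k$ are $\lesssim N^5$ and are determined by earlier blocks. So the hypothesis of Lemma 2 holds except with conditional probability $N^{O(1)}e^{-N}$.

When it holds, (5.6) and the definition of $\mathcal X_k$ give $\|\hat v_k-v_k\|_\infty\lesssim N^{-7/2}$ on $\mathcal X_k$. The implied factor does not depend on $k$ and is at most $N^{1/2}$. This proves $H_k$. Markov's inequality, applied at each $z_l$, gives $P(X\in\mathcal X_{k-1}\setminus\mathcal X_k)\lesssim N^{-2}$.

By induction, outside an event of probability $N^{O(1)}e^{-N}\le M^{-2}$, we have $H_N$ and

$$P(X\notin\mathcal X_N)\lesssim N^{-1},\qquad E\{1_{\mathcal X_N}(X)\,|\hat\Phi_k-\Phi_k|^2(X,Z)\}\lesssim N^{-9}\quad(k\le N). \tag{5.7}$$

The last bound follows from (5.6) and the upper bound on the density of $Z$ given $X$.

Fix $x\in\mathcal X_N$ and $z$. The periodic function $f^\circ(y)=\sum_{j\in\mathbb Z}f(y+2\pi j/h\,|x,z)$ has Fourier coefficients $h\Phi_k/(2\pi)$, $k\in\mathbb Z$. Since $M^4\le\pi/h$ and $E(|Y|\,|x,z)\le M^2+2M$,

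$$\int_{|y|\le M^4}|f^\circ-f|+\int_{|y|>M^4}f\le2P(|Y|>M^4|x,z)\le3M^{-2}.$$

The Cauchy–Schwarz inequality and Parseval's identity give

$$\Big(\int_{|y|\le M^4}|\hat f-f^\circ|\Big)^2\le\frac{M^4h}{\pi}\Big(\sum_{|k|\le N}|\hat\Phi_k-\Phi_k|^2+\sum_{|k|>N}|\Phi_k|^2\Big).$$

By Condition (C), $h\sum_{|k|>N}|\Phi_k|^2\le2M^2/T$, so the second sum contributes at most $M^{-4}$ to the right side. For $x\notin\mathcal X_N$ the $L^1$ error is one. Averaging over $(X,Z)$ and using (5.7), the total error is at most $4M^{-2}+M^{O(1)}N^{-1}\le1/M$.

Finally, computing all features, fitted values and leverages at one point, in the order $k=1,\dots,N$, takes $\lesssim N^3$ operations. There are $N^6$ matrix inversions, each of cost $\lesssim N^3$. The total is $\lesssim nN^3+N^9$, which is at most $n^2$. ∎

We next turn Condition (E) into a bound for the regressions of Steps 2 and 3. For a function $\zeta(x,t)$, put $\|\zeta\|_N^2=N^{-1}\sum_{k=0}^{N-1}E|\zeta(X,t_k)|^2$.

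**Lemma 3.** Under Conditions (A), (B) and (E), we have $\pi_c(z_0)\ge M^{-3}$. Moreover, for all $a_c\in\mathbb R$ and $d_c\in\mathbb R^{p+2}$,

$$\Big\|\sum_c(a_cu_c+d_c^T\dot u_c)\Big\|_N^2\gtrsim\sum_c(a_c^2+\|d_c\|^2),\qquad \Big\|\sum_c(d_c^T\xi)u_c\Big\|_N^2\gtrsim\sum_c\|d_c\|^2. \tag{5.8}$$

**Proof.** Write $\pi_c=\pi_c(z_0)$, let $\phi_c$ be the $N(\mathbf x^T\beta_c,\sigma_c^2)$ density, and put $f_0=\sum_c\pi_c\phi_c$. Let $E_0$ denote expectation given $Z=z_0$.

The score is the conditional expectation of the score for data with observed labels. So the information for the intercept of class $c$ is at most $\pi_c/\sigma_c^2$, and Condition (E) gives $\pi_c\ge M^{-3}$. By Jensen's inequality, the score $s$ in any direction $\theta$ then satisfies $E_0s^4\lesssim\|\theta\|^4$. Since $E_0s^2\ge\|\theta\|^2/M$, Hölder's inequality yields

$$E_0|s|\ge(E_0s^2)^{3/2}(E_0s^4)^{-1/2}\gtrsim\|\theta\|. \tag{5.9}$$

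Normalize so that $\sum_c(a_c^2+\|d_c\|^2)=1$. The function $\zeta=\sum_c(a_cu_c+d_c^T\dot u_c)$ is the Fourier transform in $y$ of the real function $\psi=\sum_c(a_c\phi_c+d_c^T\partial\phi_c/\partial\eta_c)$.

Let $A=E\int|\psi|\,dy$ and $a_+=\sum_ca_c=\int\psi\,dy$. Then $|a_+|\le A$. Also $\psi-a_+f_0=sf_0$, where $s$ is the score in the direction

$$\theta=\big((a_c-a_+\pi_c)_{c<C},\ (d_c/\pi_c)_{c\le C}\big).$$

Solving for $a_c$ and $d_c$ shows that $\|\theta\|+|a_+|\gtrsim1$. The law of $X$ given $Z=z_0$ has density at most $M^2$ with respect to the law of $X$, so $E_0|s|\le(M^2+1)A$. With (5.9), this gives $A\gtrsim1$.

For any $R>0$,

$$\int|\psi|\,dy\le\Big(2R\int\psi^2dy\Big)^{1/2}+R^{-1}\int|y\psi|\,dy,$$

and the last integral is $\lesssim1$. Taking $R$ to be a large fixed power of $M$ gives $E\int\psi^2dy\gtrsim1$. Because $\psi$ is real, Plancherel's identity gives $E\int_0^\infty|\zeta|^2dt\gtrsim1$.

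We have $|\zeta|\lesssim(1+t^2)e^{-t^2/(2M^2)}$. So the range $t>T$ contributes $\lesssim e^{-M}$, which is negligible for $M\ge M_0$. On $[0,T]$, $|\zeta|^2$ has Lipschitz constant $\lesssim1$, so its integral and its Riemann sum differ by $\lesssim1/N$. This proves the first bound in (5.8).

The second follows from the first, because $t\le T$ and $t(d_c^T\xi)u_c=\tilde d_c^{\,T}\dot u_c$, where $\tilde d_c$ is $d_c$ with its last entry doubled. ∎

**Proof of Theorem 2.** Work on the event of the proof of Theorem 1. Now $W_k=W$ is real and does not depend on $k$. Put $v(x,t)=W\{u_c(x,t)\}_{c\le C}$ and

$$B_j=W\operatorname{diag}(\eta_{1j},\dots,\eta_{Cj})W^+,\qquad B=[B_1,\dots,B_{p+2}].$$

Then $\partial_tv=B(\xi\otimes v)$ and $\|B\|\lesssim1$. Let

$$\Sigma=\operatorname{Re}\frac1N\sum_{k=0}^{N-1}E\{(\xi\otimes v)(\xi\otimes v)^*(X,t_k)\}.$$

We have $\Sigma=(I\otimes W)\Gamma(I\otimes W)^T$, where $\Gamma$ is the matrix of the second quadratic form in (5.8). Hence $\|\Sigma^+\|\lesssim1$, and $\Sigma$ has the same range as $I\otimes W$. The rows of $B$ lie in this range, so $B=B\Sigma^+\Sigma$.

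By $H_N$ and Taylor's theorem, on $\mathcal X_N$ and at $t=t_k$,

$$\|V_k-\xi\otimes v\|\lesssim N^{-3},\qquad\|D_k-\partial_tv\|\lesssim h+N^{-3}/h\lesssim N^{-1}.$$

Together with (5.7) and Hoeffding's inequality, this gives $\|\hat\Sigma-\Sigma\|+\|\hat\Lambda-B\Sigma\|\lesssim N^{-1}$, outside a further event of probability $M^{-2}$.

Let $\mu=N^{-1/2}$ and $R=(\hat\Sigma+\mu I)^{-1}$. Since $\|\hat\Sigma-\Sigma\|\le\mu/2$, we have $\|R\|\le2/\mu$ and $\|\Sigma R\|\le4$. The identity

$$\hat\Lambda R-B=(\hat\Lambda-B\hat\Sigma)R-\mu B\Sigma^+\Sigma R$$

now shows that

$$\|\hat B_j-B_j\|\lesssim N^{-1/2}\qquad\text{for every }j. \tag{5.10}$$

For $c\ne c'$, Lemma 3 gives $1\lesssim\|u_c-u_{c'}\|_N\lesssim\|\eta_c-\eta_{c'}\|$. Also $\|\eta_c\|\ge\sigma_c^2\ge M^{-2}$. For any nonzero vector $d$, we have $P(|\omega^Td|\le M^{-4}\|d\|_\infty)\le M^{-4}$. So, except with probability $M^{-2}$, the numbers $0,\omega^T\eta_1,\dots,\omega^T\eta_C$ have pairwise distances $\gtrsim1$.

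Let $U=[W,W_\perp]$, where the columns of $W_\perp$ are an orthonormal basis of the orthogonal complement of the range of $W$. Then $\|U\|+\|U^{-1}\|\lesssim1$, and

$$U^{-1}B_jU=\operatorname{diag}(\eta_{1j},\dots,\eta_{Cj},0,\dots,0).$$

Apply Gershgorin's theorem to $U^{-1}(\sum_j\omega_j\hat B_j)U$, using (5.10). Exactly one eigenvalue lies at distance $\lesssim N^{-1/2}$ from each $\omega^T\eta_c$, and the others have modulus $\lesssim N^{-1/2}$. Thus $\hat C=C$.

Label the eigenvectors accordingly. Then $\|(\sum_j\omega_jB_j-\omega^T\eta_cI)\hat w_c\|\lesssim N^{-1/2}$. By the separation of the eigenvalues, every coordinate of $U^{-1}\hat w_c$ except the $c$th is $\lesssim N^{-1/2}$ in modulus. Hence $\|(B_j-\eta_{cj}I)\hat w_c\|\lesssim N^{-1/2}$ for every $j$. By (5.10),

$$\|\tilde\eta_c-\eta_c\|\lesssim N^{-1/2}\lesssim n^{-1/80}.$$

The total failure probability is at most $3M^{-2}$. Apart from the eigendecomposition, the cost is $\lesssim nN^3$. The argument tolerates a backward error of $1/N$ in the eigendecomposition, so polynomial precision suffices. ∎

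**Proof of Theorem 3.** Consider one solution of (2.5), on a block of size $n_1\asymp n$, with $L\le\lceil n^{1/2}\rceil$. Condition on earlier blocks. Suppose that the current estimate $\eta'$ has error $\delta=\max_c\|\eta_c'-\eta_c\|$ below a sufficiently large fixed negative power of $M$.

Let $z_J$ be the midpoint of $J$, and put $\vartheta_J=(\pi_c(z_J),\ \pi_c(z_J)(\eta_c-\eta'_c))_{c\le C}$. By Taylor's theorem and Condition (B), the regression function with coefficients $\vartheta_J$ differs from $\Phi_k(x,z)$ by $\lesssim\delta^2+1/L$. This holds uniformly over $x\in\mathcal X_0$, $z\in J$ and $k<N$.

Multiply the normal equations of (2.5) by $L/(n_1N)$. The expected Gram matrix has smallest eigenvalue $\gtrsim1$. This follows from Condition (B) and the first bound in (5.8), since replacing $\eta$ by $\eta'$ changes the matrix by $\lesssim\delta$.

Each entry of the Gram matrix averages $n_1$ independent variables whose bound and variance are $\lesssim L$. By Bernstein's inequality, outside an event of probability $N^{O(1)}e^{-N}\le M^{-2}$, all entries in all intervals are within $1/N$ of their means, and each interval contains $\lesssim n/L$ observations. In that case all inverse Gram matrices have norm $\lesssim1$.

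This event depends only on the covariates of the block, and we condition on them. The solutions $\hat\vartheta_J$ are then independent across intervals. Each is a sum of $\lesssim n/L$ independent vectors of norm $\lesssim L/n$. Therefore

$$\|E\hat\vartheta_J-\vartheta_J\|\lesssim\delta^2+1/L,\qquad E\|\hat\vartheta_J-E\hat\vartheta_J\|^2\lesssim L/n. \tag{5.11}$$

Take $L=\lceil n^{1/2}\rceil$. By independence and Chebyshev's inequality,

$$\Big\|L^{-1}\sum_J(\hat\vartheta_J-\vartheta_J)\Big\|\lesssim\delta^2+n^{-1/2}$$

except with probability $M^{-2}$. Since $\pi_c$ is $M$-Lipschitz and $\pi_c(z_0)\ge M^{-3}$, we have $L^{-1}\sum_J\pi_c(z_J)\gtrsim1$. So the update differs from $\eta_c-\eta_c'$ by $\lesssim\delta^2+n^{-1/2}$.

By Theorem 2, the initial error is $\lesssim n^{-1/80}$. Six updates give errors $\lesssim n^{-r}$ with

$$r=\tfrac1{40},\ \tfrac1{20},\ \tfrac1{10},\ \tfrac15,\ \tfrac25,\ \tfrac12 .$$

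The number of updates is fixed, so the implied exponents of $M$ are absolute. For large $\kappa_0$, the smallness assumption on $\delta$ therefore holds each time.

In the last round, $L=\lceil n^{1/3}\rceil$. By (5.11) and Condition (B), the conditional mean of $\sum_c\int(\hat\pi_c-\pi_c)^2$ is $\lesssim\delta^4+L^{-2}+L/n\lesssim n^{-2/3}$. Markov's inequality gives the stated bound except with probability $M^{-2}$.

The total failure probability is at most $17M^{-2}\le1/M$, and the cost of Step 3 is $\lesssim nN$. ∎

**Proof of Proposition 1.** Let $X$ be uniform on $\{-1,1\}^p$, and let $Z$ be uniform on $[0,1]$ and independent of $X$. Fix a large absolute constant $\Delta$. For $S=\{i_1<\dots<i_k\}\subset\{1,\dots,p\}$, take one component for each $s\in\{-1,1\}^k$ with $\prod_js_j=1$. It has proportion $2/p$, variance one and mean $\Delta\sum_j2^{j-1}s_jx_{i_j}$. Conditions (A)–(C) are immediate.

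At each $x$ the component means are distinct odd multiples of $\Delta$. Consider the Gram matrix in $L^2(dy)$ of the functions $\phi_c,\phi_c',\phi_c''$. Its diagonal blocks equal a fixed positive definite $3\times3$ matrix. The absolute row sums of the remaining entries tend to zero as $\Delta\to\infty$, uniformly in $k$ and $x$. So its smallest eigenvalue is at least an absolute constant $c_0>0$.

Let $\psi$ be the derivative of $f$ in a parameter direction $\theta$. The derivatives of $\phi_c$ in $\beta_c$ and $\sigma_c^2$ are $-\mathbf x\phi_c'$ and $\phi_c''/2$. Since $f\le1$ and $E\,\mathbf x\mathbf x^T=I$, the information in this direction is

$$E\int\psi^2/f\,dy\ge E\int\psi^2dy\ge c_0p^{-2}\|\theta\|^2.$$

This proves (E) for large $p$. The proportions (3.1) are all equal at $z_0=0$, so (E) also holds for them. They satisfy (B), and they satisfy (D) by Example 1.

Now return to constant proportions, and let $\chi_S(x)=\prod_{i\in S}x_i$. Let $f_\pm$ be the equal mixture of the densities $N(\Delta\sum_j2^{j-1}s_j,1)$ over $\prod_js_j=\pm1$. The density of $Y$ given $x$ is $f_+$ or $f_-$ according to the sign of $\chi_S(x)$. The two sets of means are disjoint, so $\int|f_+-f_-|\ge1$ for large $\Delta$.

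Different sets $S$ therefore give conditional densities at mean $L^1$ distance at least $1/2$. They also give slope vectors with different supports and nonzero entries of modulus at least $\Delta$. Thus an output has error below $1/4$ for at most one $S$.

Consider the reference law under which $Y$ is independent of $(X,Z)$ and has density $(f_++f_-)/2$. For a query $q$, the means under $S$ and under the reference law differ by $E\{\chi_S(X)\tilde q(X)\}$, where

$$\tilde q(x)=\tfrac12\iint q(x,y,z)\{f_+(y)-f_-(y)\}\,dy\,dz\in[-1,1].$$

The $\chi_S$ are orthonormal, so this difference exceeds $\tau$ in modulus for at most $\tau^{-2}$ sets.

Fix the algorithm's random choices, and answer each query with its reference mean. These answers are admissible for all but $Q\tau^{-2}$ sets, and they produce a single output. Against an oracle that gives the reference mean whenever it is admissible, the algorithm thus succeeds for at most $Q\tau^{-2}+1$ sets. Averaging over its random choices gives $Q\tau^{-2}+1\ge\frac12\binom pk$. Finally, $\binom pk\ge(p/k)^k=M^{\Omega(\log M)}$. ∎
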